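# A Short Convergence Proof for Generic Grammatical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark showed that a single meta-algorithm, using positive data and membership queries, identifies in the limit every language with a finite kernel. His proof uses a nested case analysis to show that the learner acquires a kernel. We give a proof with no case analysis, in which this intermediate goal disappears. The learner can miss positive examples only finitely often, and from then on it settles on a correct grammar. The algorithm is unchanged, and the assumptions are weaker, since valid rules may be recognised late. As a result the same proof covers Clark's algorithm for learning transductions from positive data alone.

## 1 Introduction

The task in grammatical inference is to recover a finite description of a language from information about its members. We use Gold's criterion of success [1]. A *presentation* of a language $L$ is an infinite sequence $w_1,w_2,\ldots$ whose set of terms is $L$. After reading $w_n$ the learner outputs a grammar $G_n$. It *identifies $L$ in the limit* if, on every presentation, the sequence $G_n$ is eventually constant and its final value generates $L$. The learner may also ask an oracle whether strings of its choice belong to $L$.

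Many learners in this setting keep a set of primitives, from which they build rules, and a set of experiments, with which they reject rules. The design goes back to Angluin's algorithm for regular languages [2]. Clark, Eyraud and Habrard [3] used it with positive data and membership queries. Clark [4] then abstracted it into a meta-algorithm and proved that this identifies every language with a finite kernel [4, Theorem 1]. Later work includes Yoshinaka's uniform treatment of several grammar formalisms [5], the context-free learners of Kanazawa and Yoshinaka [6–8], and a recent learner for graph languages [9].

We give a simpler proof of Clark's theorem. The difficulty in the original proof is that invalid rules can conceal a shortage of primitives: the grammar may generate every example for the wrong reasons, so that the learner sees no need to grow. To show that a kernel is nevertheless reached, Clark follows the interaction between the removal of rules and the addition of primitives. We show only that the additions stop. Invalid rules are no obstacle to this, because they can only help a grammar to generate the examples.

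Sections 2 and 3 set out the framework, which is Clark's. Section 4 contains the proof, and Section 5 applies it to transductions. Section 6 compares the argument with earlier ones. No result from the literature is assumed.

## 2 Representations

Fix a target language $L$. A grammar has a start symbol $S$ and a symbol $[[p]]$ for each of its *primitives* $p$. Each primitive denotes a set $\mathbf D(p)$ determined by $L$. For instance, $p$ may be a string and $\mathbf D(p)=\{w\mid pw\in L\}$. The members of these sets may be strings or tuples of strings.

A *claim* is a pair $([[p]],w)$ or $(S,w)$. The first is *true* if $w\in\mathbf D(p)$, and the second if $w\in L$. A *rule* licenses a set of inference steps, each leading from finitely many claims, possibly none, to another claim. The rule is *valid* if each of its steps with true premises has a true conclusion.

For example, $[[p]]\to[[q]][[r]]$ leads from $([[q]],u)$ and $([[r]],v)$ to $([[p]],uv)$, so it is valid exactly when $\mathbf D(q)\mathbf D(r)\subseteq\mathbf D(p)$. An equality rule $[[p]]\leftrightarrow[[q]]$ leads from $([[q]],w)$ to $([[p]],w)$ and back, so it is valid exactly when $\mathbf D(p)=\mathbf D(q)$. The other rule types of [4], including conjunctive rules and rules on tuples, are read in the same way.

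The chosen rule schemas assign to each finite set $Q$ of primitives a finite set $R(Q)$ of candidate rules, with $R(Q)\subseteq R(Q')$ whenever $Q\subseteq Q'$. We write $V(Q)$ for the set of valid rules in $R(Q)$.

## 3 Derivations and kernels

A *grammar* $G$ is a finite set of rules. A *derivation* in $G$ is a finite sequence of claims, each obtained from earlier ones by a step of a rule in $G$. The language $L(G)$ consists of those $w$ for which $(S,w)$ occurs in some derivation. Adding rules to a grammar preserves all of its derivations.

We need the usual soundness property, which is also Lemma 1 of [4].

**Lemma 1.** *If all rules of $G$ are valid, then $G$ derives only true claims. In particular, $L(G)\subseteq L$.*

*Proof.* The first false claim in a derivation would follow from true premises by a valid rule, which is impossible. ∎

**Definition 1.** *A finite set $K$ of primitives is a* kernel *for $L$ if $L\subseteq L(V(K))$.*

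## 4 The generic algorithm

The learner stores the examples seen so far, $E_n$, a finite set of primitives, $Q_n$, and a finite set of experiments, $X_n$. The subroutines **InitQ** and **IncreaseQ** supply finite sets of primitives, and **InitX** and **IncreaseX** supply finite sets of experiments. The subroutine **Make** selects a grammar $G_n\subseteq R(Q_n)$, with the help of the membership oracle $O$.

```
E_0 ← ∅;  Q_0 ← InitQ;  X_0 ← InitX;  G_0 ← Make(Q_0, X_0, O, E_0)
for n = 1, 2, ... do
    E_n ← E_{n-1} ∪ {w_n}
    if E_n ⊆ L(G_{n-1}) then Q_n ← Q_{n-1}
                        else Q_n ← Q_{n-1} ∪ IncreaseQ(E_n)
    X_n ← X_{n-1} ∪ IncreaseX(w_n)
    G_n ← Make(Q_n, X_n, O, E_n)
```

**Algorithm 1.** Clark's meta-algorithm. His inner loop over the examples is written as a single test. This is equivalent, since neither the grammar nor the sample changes inside that loop.

We say that round $n$ *fails* if $E_n\not\subseteq L(G_{n-1})$. These are exactly the rounds in which **IncreaseQ** is called. We require two conditions of the subroutines, on every presentation.

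- **(A)** If $L$ has a finite kernel and **IncreaseQ** is called in infinitely many rounds, then some call returns a set that includes a kernel.
- **(B)** For each $m$ and each rule $\rho\in R(Q_m)$, for all sufficiently large $n$, we have $\rho\in G_n$ if and only if $\rho$ is valid.

Both hold under the assumptions of [4, Sections 3 and 4]. Condition (A) is the assumption that **IncreaseQ** eventually supplies a kernel. In particular, it holds if $\mathbf{IncreaseQ}(E_n)$ includes a kernel for all large $n$, which is the form used in Clark's proof.

As for (B), Clark's **Make** returns all candidate rules that have not been refuted. Valid rules are never refuted, so a valid $\rho\in R(Q_m)$ belongs to $G_n$ for all $n\ge m$. An invalid rule is refuted either directly by the oracle or by experiments that **IncreaseX** is assumed eventually to supply. It stays refuted because experiments are never discarded.

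**Theorem 1.** *Under (A) and (B), and hence under the assumptions of [4], every language with a finite kernel is identified in the limit by Algorithm 1.*

*Proof.* Fix such a language $L$ and a presentation of it. For each $m$ the set $R(Q_m)$ is finite, so (B) gives

$$G_n\cap R(Q_m)=V(Q_m)\quad\text{for all large } n. \tag{1}$$

Only finitely many rounds fail. Otherwise, by (A), some $Q_m$ includes a kernel $K$. For all large $n$, (1) then gives $G_n\supseteq V(K)$, so $L(G_n)\supseteq L\supseteq E_{n+1}$ and round $n+1$ does not fail, a contradiction.

Choose $m$ so that no round after $m$ fails. For $n\ge m$ we have $Q_n=Q_m$ and therefore $G_n\subseteq R(Q_m)$. By (1), $G_n$ equals the fixed grammar $G=V(Q_m)$ for all large $n$. Each $w\in L$ satisfies $w\in E_{n+1}\subseteq L(G_n)=L(G)$ for all large $n$, so $L\subseteq L(G)$. Lemma 1 gives $L(G)\subseteq L$. ∎

The final set $Q_m$ is thus a kernel. This fact, which the original proof works to establish, comes out here as a consequence of convergence.

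*Remark.* Condition (A) cannot be replaced by the requirement that $\mathbf{IncreaseQ}(E_n)$ include a kernel for just one $n$, since no call need be made in that round. For example, let the primitives be strings $u$, with $\mathbf D(u)=\{u\}$ and candidate rules $S\to[[u]]$ and $[[u]]\to u$. Let **Make** use the oracle to keep exactly the valid rules. Take $L=\{a,b\}$ and $Q_0=\{a\}$, and let $\mathbf{IncreaseQ}(E)$ be $\{a,b\}$ when $|E|=1$ and empty otherwise. Then $\mathbf{IncreaseQ}(E_1)$ is always a kernel, but on the presentation $a,b,b,\ldots$ the learner never generates $b$.

## 5 Transductions

Clark also gives an informal account of a learner for total functions that uses no oracle [4, Section 10]; see [10] for an extension to context-free transductions. This learner withholds certain valid rules until an example confirms them. Possession of a kernel therefore does not immediately guarantee that the target is generated, and the first step of the original proof is not available as it stands. Condition (B) allows such delays, so Theorem 1 applies directly.

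Let $L\subseteq\Sigma^*\times\Delta^*$ be the graph of a total function $\tau$. Pairs are concatenated componentwise, and $e$ denotes the pair of empty strings. Primitives are pairs, and $\mathbf D(p)=\{z\mid pz\in L\}$. We take $Q_0=\{e\}$ and $X_n=E_n$, and let $\mathbf{IncreaseQ}(E)$ return all $p$ such that $pz\in E$ for some $z$. The candidate rules over $Q$ are those of the following forms whose primitives lie in $Q$.

| Rule | Included in $G_n$ |
|---|---|
| $S\to[[e]]$ | always |
| $[[p]]\to z\,[[pz]]$ | always |
| $[[p]]\to e$ | if $p\in E_n$ |
| $[[p]]\leftrightarrow[[q]]$ | unless $E_n$ separates $p$ from $q$, or $q$ from $p$ |

Here a set *separates* $(u,v)$ from $(u',v')$ if it contains pairs $(ux,vy)$ and $(u'x,t)$ with $t\ne v'y$. The set $R(Q)$ is finite because $p$ and $pz$ determine $z$.

**Corollary 1.** *This learner identifies in the limit, from positive data alone, every total function whose graph has a finite kernel.*

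*Proof.* For (A), let $K$ be a kernel. By Lemma 1, no derivation in $V(K)$ involves a primitive $p$ with $\mathbf D(p)=\emptyset$, so deleting such primitives leaves a kernel. Each remaining primitive is a prefix of a member of $L$. Hence all of them lie in $\mathbf{IncreaseQ}(E_n)$ for all large $n$.

For (B), rules of the first two forms are valid by the definition of $\mathbf D$. The rule $[[p]]\to e$ is valid exactly when $p\in L$, that is, when $p$ eventually enters $E_n$. Finally, since $\tau$ is a total function,

$$(x,y)\in\mathbf D((u,v))\setminus\mathbf D((u',v'))\iff \tau(ux)=vy\ \text{ and }\ \tau(u'x)\ne v'y .$$

Thus an equality rule is invalid exactly when $L$ separates one of its primitives from the other. A valid equality rule is therefore never removed. An invalid one is removed permanently once the two witnessing pairs have appeared. Theorem 1 now applies. ∎

## 6 Discussion

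The proof in [4] fixes a time at which the data could supply a kernel and then makes three nested distinctions. It asks whether the learner already has a kernel; if not, whether its grammar covers the target anyway; and if so, whether the invalid rules disappear before the primitives next change. The elimination of invalid rules is needed twice, first to force the learner towards a kernel and then to obtain the final grammar.

The proof above makes none of these distinctions. Its first half uses only the eventual presence of valid rules, and its second half does not mention kernels. The elimination of invalid rules is needed once, when the primitives are already fixed. There is no use for the notion of a fiducial set of experiments, or for the assumption that further experiments can only shrink the grammar.

The individual ingredients are not new. That a kernel puts an end to the growth of $Q$ is Clark's opening observation. Soundness of valid rules appears in [4], and in terms of pre-fixed points in [6]. The observation that a learner which has stopped growing must cover the target is one we recall from the convergence proofs of Kanazawa and Yoshinaka [6–8], where it handles one branch of a case distinction. Our contribution is to arrange the argument so that this is the only branch, and to show that (A) and (B) suffice. The detailed comparison above is with [4]; we do not claim that the same order of argument has never been used for a particular learner.

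For a new formalism one must still show that suitable primitives appear and that invalid rules can be detected. This can take substantial work, as it does for graphs in [9]. Once it is done, convergence follows from Theorem 1.
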